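\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Asymptotically Optimal ReLU Networks for Approximating Parameter-to-Solution Maps of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced collocation method represents the solution of a parametric PDE by the least-squares solution of an $N\times d$ linear system. Lei, Lei, Shi and Zeng approximated the resulting parametric map to accuracy $\varepsilon$ by ReLU networks with, to leading order, $O(d^3\log^2(1/\varepsilon)+Nd^2\log(1/\varepsilon))$ non-zero parameters and $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ layers. Under the same assumptions, and for the same class of networks, we reduce the leading terms to $(2+o(1))(N+d)d\log_d(1/\varepsilon)$ parameters and $(2+o(1))\log_d(1/\varepsilon)$ layers, where $o(1)$ refers to $d\to\infty$. We also prove that $(2-o(1))(N-d)d\log_d(1/\varepsilon)$ parameters can be necessary. Thus, for $N\gg d\gg1$ and high accuracy, the optimal worst-case size is asymptotic to $2Nd\log(1/\varepsilon)/\log d$, including the constant.
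\end{abstract}

\section{Introduction}

Many applications require solving one partial differential equation (PDE) for a large number of parameter values. Reduced basis methods \cite{QMN} do so by searching for each solution in a precomputed space of small dimension $d$. In the collocation version \cite{CG}, the equation is imposed at $N\gg d$ points, and the $d$ unknown coefficients solve a least-squares problem. A deep neural network can replace this solve by mapping the parameter directly to the coefficients. We ask how large such a network has to be.

Write $k=\log_2(1/\varepsilon)$, where $\varepsilon$ is the target accuracy. Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} treated Galerkin reduced bases by emulating the Neumann series with ReLU networks, and a ReQU counterpart appears in \cite{LSZ}. Lei, Lei, Shi and Zeng \cite[Theorem 1]{LLSZ} passed to collocation and shortened the emulation. Apart from the cost of generating the linear system, their networks have depth $O((k+\log d)\log k+\log N)$ and size
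\begin{equation}\label{eq:old}
O\big(Nd^2(k+\log N)+d^2k(d+\log k)(k+\log d)\big).
\end{equation}

Two later papers improve the underlying linear algebra. Romera and B\'arcena-Petisco \cite{RB} invert well-conditioned $d\times d$ matrices with $O(d^{\log_27}(k+\log d)\log k)$ parameters, and they raise the problem of finding the smallest networks for matrix operations. D\"orich, Maier and Ullmer \cite{DMU} emulate iterative solvers for positive definite systems. At a fixed condition number they spend $O(k(k+\log d))$ parameters per matrix entry, and their iteration, applied to the normal equations in factored form, would cost $O(Ndk(k+\log N))$ here. These ReLU constructions are all assembled from scalar products in the style of Yarotsky \cite{Yar}, and one such product requires $\Omega(k)$ neurons \cite{LS,Yar}. They therefore pay at least a constant per matrix entry and per bit of accuracy.

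In this paper we show that the optimal price per entry and per bit is asymptotically $2/\log_2d$. Theorem \ref{thm:upper} gives the construction and Theorem \ref{thm:lower} the matching lower bound. The resulting size $2Nd\log_d(1/\varepsilon)$ has a simple interpretation. The network has to determine a residual vector of length $N$ to accuracy about $\varepsilon$. Until then it has to retain the whole matrix, which costs $Nd$ weights per layer. Layers of this size can extract one base-$d$ digit of each residual entry every two layers, and essentially no more. Our construction makes all the remaining arithmetic of lower order.

Section \ref{sec:main} describes the setting and states the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:end} discusses their limitations.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Parametric PDE and Reduced Collocation}

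Consider a linear boundary value problem with parameter $\mu\in\mathcal D\subset\R^p$. Collocation at $N$ points produces a system $A_\mu\mathbf u_\mu=\mathbf y_\mu$, where $\mathbf y_\mu\in\R^N$ collects the source and boundary values. Fix a reduced basis $V\in\R^{N\times d}$ with $2\le d\le N$, and put $B_\mu=A_\mu V$. The reduced solution is $V\mathbf c_\mu$, where
\[
\mathbf c_\mu=B_\mu^\dagger\mathbf y_\mu=(B_\mu^\top B_\mu)^{-1}B_\mu^\top\mathbf y_\mu .
\]
We call $\mu\mapsto\mathbf c_\mu$ the parametric map. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is written $\|\cdot\|_F$.

\subsection{Assumptions and Main Results}

The network class and the three assumptions are those of \cite{LLSZ}.

\begin{definition}\label{def:net}
Let $\sigma(x)=\max\{0,x\}$. A network $\Phi=((W_1,b_1),\dots,(W_L,b_L))$ realizes the map $R(\Phi):x_0\mapsto W_Lx_{L-1}+b_L$, where $x_i=\sigma(W_ix_{i-1}+b_i)$ for $1\le i<L$. Its depth is $L(\Phi)=L$. Its size $M(\Phi)$ is the total number of non-zero entries of the $W_i$ and $b_i$.
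\end{definition}

\begin{assumption}\label{a1}
There are $0<\beta<\alpha$ and $\gamma>0$ such that, for all $\mu\in\mathcal D$, the singular values of $B_\mu$ lie in $[\beta,\alpha]$ and $\|\mathbf y_\mu\|\le\gamma$.
\end{assumption}

\begin{assumption}\label{a2}
For each $\delta>0$, some network of depth $L_B(\delta)$ and size $M_B(\delta)$ approximates $\mu\mapsto B_\mu$ on $\mathcal D$ with error at most $\delta$.
\end{assumption}

\begin{assumption}\label{a3}
For each $\delta>0$, some network of depth $L_y(\delta)$ and size $M_y(\delta)$ approximates $\mu\mapsto\mathbf y_\mu$ on $\mathcal D$ with error at most $\delta$.
\end{assumption}

Throughout, $C$ and the constants in $O(\cdot)$ depend at most on $\alpha,\beta,\gamma$, and
\[
k=\log_2(1/\varepsilon),\qquad \ell=\log_2d,\qquad\text{so that}\quad k/\ell=\log_d(1/\varepsilon).
\]
The cost of generating the system is measured by
\[
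L_0=\max\{L_B,L_y\},\qquad M_0=M_B+M_y+Nd\,|L_B-L_y|,
\]
with all terms evaluated at $\delta=\varepsilon/C$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\varepsilon\in(0,1/4)$, and put $\eta_d=C\log_2(2\ell)/\ell$.
\begin{enumerate}
\item There is a network $\Phi$ with $\sup_{\mu\in\mathcal D}\|\mathbf c_\mu-R(\Phi)(\mu)\|\le\varepsilon$ and
\begin{align*}
L(\Phi)&\le L_0+(2+\eta_d)\log_d(1/\varepsilon)+C\ell^{21}\log_2N,\\
M(\Phi)&\le 8M_0+(2+\eta_d)(N+d)d\log_d(1/\varepsilon)+CNd(d+\log_2N)\ell^4 .
\end{align*}
\item The same accuracy is also attained with depth at most $L_0+Ck\log_2N$ and size at most $8M_0+CNdk\log_2N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N\ge2d$, $0<\beta<\alpha$ and $\gamma>0$. There is a family $(B_\mu,\mathbf y_\mu)$, affine in $p=(N-d)d$ parameters, which satisfies Assumptions \ref{a1}--\ref{a3} with $L_0=1$ and $M_0\le Nd+1$ and has the following property. If $k\ge C\ell\log_2N$ and $\sup_{\mu\in\mathcal D}\|\mathbf c_\mu-R(\Phi)(\mu)\|\le\varepsilon$, then:
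\begin{enumerate}
\item $M(\Phi)\ge\max\{2-C\ell^{-1/3},\,C^{-1}\}\,(N-d)d\log_d(1/\varepsilon)$.
\item If $M(\Phi)\le8(N-d)d\log_d(1/\varepsilon)$, then $L(\Phi)\ge(2-C\ell^{-1/3})\log_d(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

Applying Theorem \ref{thm:upper} to this family gives the following.

\begin{corollary}\label{cor}
Let $d\to\infty$, $N/d\to\infty$ and $k/((d+\log N)\ell^5)\to\infty$. For the family in Theorem \ref{thm:lower}, the smallest size of a network with error at most $\varepsilon$ is
\[
(2+o(1))\,Nd\,\frac{\log(1/\varepsilon)}{\log d}.
\]
This asymptotic size is attained with $(2+o(1))\log_d(1/\varepsilon)$ layers, and not with asymptotically fewer.
\end{corollary}

Part 1 of Theorem \ref{thm:upper} is the main upper bound. Compared with \eqref{eq:old}, the term quadratic in $k$ disappears, and the coefficient of $k$ falls from order $Nd^2$ to order $Nd/\log d$. The leading term of the depth is smaller by a factor of order $\log k\cdot\log d$. The limiting constant $2$ does not depend on the condition number $\alpha/\beta$. Part 2 is a simple supplement for moderate accuracies, where the last terms in part 1 dominate.

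\begin{remark}
Theorem \ref{thm:lower} shows that the factor $N$ cannot be removed under these assumptions alone. It can be removed when $B_\mu$ and $\mathbf y_\mu$ are affine in few parameters. The ranges of all $B_\mu$ then lie in one space of dimension at most $(p+1)d$. Projecting the system orthogonally onto that space preserves $\mathbf c_\mu$ and Assumption \ref{a1}, so Theorem \ref{thm:upper} applies with $N\le(p+1)d$.
\end{remark}

\section{Theoretic Analysis}\label{sec:proofs}

We first collect elementary constructions. We then prove Theorem \ref{thm:upper} in Section \ref{sec:upper} and Theorem \ref{thm:lower} in Section \ref{sec:lower}.

\subsection{Basic Definitions and Estimates}

To track the leading constant, we account separately for computing and for storing.

\begin{definition}
A \emph{circuit} is defined like a network, except that each hidden node may use the identity in place of $\sigma$. A number that has been computed, and for which an a priori bound is known, may be \emph{stored}. Nodes in later layers may then read it. The size of a circuit counts the reading weights but not the storage.
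\end{definition}

When circuits are composed, their sizes and depths add.

\begin{lemma}\label{lem:convert}
A circuit of size $M$ can be replaced by a network of the same depth. Its size is at most $8M$, plus one bias for each stored number, plus one weight for each stored number and each layer in which it is kept.
\end{lemma}

\begin{proof}
Keep a number $x\in[-K,K]$ in the form $x+K\ge0$. It then passes through a ReLU layer with one weight and no bias. Subtracting $K$ at the reading nodes at most doubles $M$. Replacing each identity node $u$ by $\sigma(u)$ and $\sigma(-u)$ costs a further factor of at most four.
\end{proof}

For $g\ge0$, let $[y]_g=\sigma(y+g)-\sigma(y-g)-g$. This is $y$ clipped to $[-g,g]$, and it acts on vectors entrywise. The next lemma uses standard bit extraction \cite{BMM} and sawtooth composition \cite{Tel}.

\begin{lemma}\label{lem:digits}
Let $n\ge2$ and $b\ge1$ be integers, $0<\delta\le1/8$ and $Y>0$.
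\begin{enumerate}
\item There is a circuit of depth $2n/b+O(1)$ and size $O(2^bn)$ that maps $X\in[0,2^n)$ to $\dist(X,\Z)$ and to a number $\mathrm{fl}(X)$. The latter equals $\lfloor X\rfloor$ whenever $X-\lfloor X\rfloor\le1-\delta$.
\item There is a circuit of depth $O(n)$ and size $O(n\log n)$ that outputs all bits of an integer in $[0,2^n)$.
\item There is a circuit of depth and size $O(n)$ that maps $(u,y)$ to $uy$ whenever $u\in\Z$, $|u|<2^n$ and $|y|\le Y$. For $y=0$ it returns $0$ for every real $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The ramp $H(t)=\sigma(t/\delta+1)-\sigma(t/\delta)$ takes values in $[0,1]$. It is $1$ for $t\ge0$ and $0$ for $t\le-\delta$. If $X<2^{b(i+1)}$ has fractional part at most $1-\delta$, then
\[
\lfloor X/2^{bi}\rfloor=\sum_{u=1}^{2^b-1}H(X-u2^{bi}).
\]
Subtract $2^{bi}$ times this digit, add it to a running sum, and repeat for $i=\lceil n/b\rceil-1,\dots,0$. Each step takes two layers and $O(2^b)$ weights. The maps $\phi_i=\dist(\cdot,2^{bi}\Z)$ satisfy $\phi_i\circ\phi_{i+1}=\phi_i$ and have $2^{b+1}$ pieces on $[0,2^{b(i+1)}]$. Hence $\phi_0$ can be computed in parallel at the same cost.

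2. Part 1 with $b=1$, applied to $X/2^{\lfloor n/2\rfloor}$ with a sufficiently small $\delta$, splits an integer into two halves with depth and size $O(n)$. Recurse on both halves in parallel.

3. Extract the bits $a_i$ of $u+2^n$ one at a time, and accumulate $\sum_i2^i[y]_{Ya_i}-2^ny$. For any real $u$ the computed $a_i$ are values of $H$, so the sum vanishes when $y=0$.
\end{proof}

We need the polynomial multiplication algorithm of Sch\"onhage and Strassen \cite{SS}, \cite[Section 8.3]{GG} in the following form.

\begin{lemma}\label{lem:SS}
For $n\ge2$ there are linear maps $\mathsf U,\mathsf V,\mathsf W$ such that the product of two real polynomials $a,q$ of degree less than $n$ has coefficient vector $\mathsf W(\mathsf Ua\odot\mathsf Vq)$, where $\odot$ is the entrywise product. Each map is computed by a linear circuit without biases, with $O(\log n)$ layers and $O(n\log n)$ weights per layer. The matrix $\mathsf U$ has integer entries and absolute row sums $n^{O(1)}$.
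\end{lemma}

\begin{proof}
Work modulo $v^{2^\nu}+1$, where $2n\le2^\nu<4n$. For $\nu\ge3$, the cited algorithm reduces such a product to $2^{\lceil\nu/2\rceil}$ products of the same kind, with $\nu$ replaced by $\lfloor\nu/2\rfloor+1$. It uses fast Fourier transforms whose roots of unity are powers of $v$. These consist of $O(\nu)$ layers of signed sums of at most two numbers, with a scaling in the inverse transform. Each reduction doubles the total number of coefficients and at least halves $\nu-2$. After $\log_2\nu+O(1)$ reductions, the products have bounded length and are expanded directly. So the width is $O(2^\nu\nu)$ and the depth is $O(\nu)$. The row sums of $\mathsf U$ at most double in each layer.
\end{proof}

\subsection{Neural Network Approximation of the Parametric Map}\label{sec:upper}

We begin by multiplying $n$ real numbers by one $n$-bit integer, at a cost that is almost linear in $n$ rather than quadratic. This is a mass production effect, in the spirit of Uhlig's theorem for Boolean circuits \cite{Uhl}. The proof uses a small-parameter degeneration, as in approximate bilinear algorithms \cite{BCRL}.

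\begin{lemma}\label{lem:mass}
Let $n\ge2$ and $\delta>0$. There is a circuit of depth $O(\log n)$ and size $O(n\log^2n)$ which, for $a\in\{0,1\}^n$ and $z\in[-1,1]^n$, returns $(\sum_{i=0}^{n-1}a_i2^i)z$ with entrywise error at most $\delta$. For $z=0$ it returns $0$ for every $a\in\R^n$.
\end{lemma}

\begin{proof}
For $\rho>0$, define
\[
a(v)=\sum_{i<n}a_iv^i,\qquad q(v)=\sum_{i<n}z_i\Big(\frac{v-2}{\rho}\Big)^i .
\]
Write $a(2+\rho t)=a(2)+\sum_{r\ge1}\tilde a_rt^r$. The $\tilde a_r$ are non-negative and sum to $a(2+\rho)-a(2)$. Fix $\rho$ so small that this is at most $\delta$ for all $a\in\{0,1\}^n$. Since $q(2+\rho t)=\sum_iz_it^i$, the coefficient of $t^i$ in $(aq)(2+\rho t)$ is
\[
a(2)z_i+\sum_{r=1}^i\tilde a_rz_{i-r},\qquad 0\le i<n.
\]
This is within $\delta$ of $a(2)z_i$. We compute these coefficients exactly.

Passing from $z$ to $q$, and from $aq$ to $(aq)(2+\rho t)$, requires diagonal scalings and shifts of the variable by $s=\pm2$. The coefficient of $v^r$ in $\sum_iu_i(v+s)^i$ is
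\[
\frac1{r!}\sum_{i\ge r}(i!\,u_i)\frac{s^{i-r}}{(i-r)!}.
\]
So a shift is a convolution with a fixed sequence between two scalings \cite{ASU}. Lemma \ref{lem:SS}, with one factor fixed, realizes it by a linear circuit of the required size and depth.

For the product $aq$ we use Lemma \ref{lem:SS} again. The $O(n\log n)$ entries of $\mathsf Ua$ are integers with $O(\log n)$ bits, and $\mathsf Vq$ is bounded. Part 3 of Lemma \ref{lem:digits} therefore computes each entry of $\mathsf Ua\odot\mathsf Vq$ exactly, with size and depth $O(\log n)$. If $z=0$, then $\mathsf Vq=0$ and all outputs vanish.
\end{proof}

A network is continuous, so it cannot extract the digits of every real number correctly. The next proof handles this by clipping the other factor to zero wherever the digits are unreliable.

\begin{proposition}\label{prop:mv}
Let $A$ be a stored $N\times d$, $d\times N$ or $d\times d$ matrix with $\|A\|\le1$. Let $b\ge1$ and $2\le n\le d$ be integers, let $h\ge0$, and put $\bar h=h+4\log_2N$. There is a circuit that maps every $x$ with $\|x\|\le1$ to a vector within $2^{-h}$ of $Ax$, with
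\[
\text{depth}\le\Big(\frac2b+\frac Cn\Big)\bar h+Cn,\qquad
\text{size}\le CN(\bar h+n)\Big(\frac dn+2^b\Big)\log_2^2n .
\]
\end{proposition}

\begin{proof}
Write $Ax=2Ax^+-A\mathbf1$, where $x^+=(x+\mathbf1)/2$ has entries in $[0,1]$. Let $z$ be a column of $A$, and put $\delta=2^{-\bar h-2}$. For this column we maintain a state $(\xi,g)\in[0,1]^2$, which stands for the unfinished product $\xi[z]_g$. Initially $\xi$ is the corresponding entry of $x^+$, and $g=1$.

In one round, set $X=2^n\xi$ and use part 1 of Lemma \ref{lem:digits}, with $n+1$ bits, to compute
\begin{gather*}
u=\mathrm{fl}(X),\qquad u^*=\mathrm{fl}(X+1/2),\qquad \xi'=\min\{1,\sigma(X-u)\},\\
g'=\min\{g,\ \sigma(\dist(X,\Z)/\delta-1)\}.
\end{gather*}
The new state is $(\xi',g')$. If $g'>0$, then $\dist(X,\Z)>\delta$, so $u=\lfloor X\rfloor$ and $X=u+\xi'$. If $g'<g$, then $\dist(X,\Z)<2\delta$, so $u^*$ is an integer within $2\delta$ of $X$. Hence, in every case,
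\begin{equation}\label{eq:round}
2^n\xi[z]_g=u[z]_{g'}+u^*\big([z]_g-[z]_{g'}\big)+\xi'[z]_{g'}+e,\qquad\|e\|_\infty\le2\delta .
\end{equation}
In each of the first two products on the right, either the scalar is an integer in $[0,2^n]$ or the vector is zero. Both vectors have entries in $[-1,1]$. Part 2 of Lemma \ref{lem:digits} and Lemma \ref{lem:mass}, applied to blocks of $n+1$ entries, therefore evaluate each product with entrywise error at most $\delta$. In round $r$ we add the results, multiplied by $2^{-rn}$, to one accumulator shared by all columns.

Perform $\lceil\bar h/n\rceil$ rounds and discard the last unfinished product. By \eqref{eq:round}, each column contributes an entrywise error of at most $4\delta+2^{-\bar h}=2^{1-\bar h}$. The error in $Ax$ is thus at most $4N^{3/2}2^{-\bar h}\le2^{-h}$.

A state update takes $2n/b+O(1)$ layers. The two products take $O(n)$ further layers, but they run alongside the subsequent rounds, which do not need them. This gives the depth bound. In one round, the state updates, bit splittings and accumulator cost $O(N2^bn\log n)$ in total. The clipping and the block products cost $O(Nd\log^2n)$. Summing over the rounds gives the size bound.
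\end{proof}

In the next proposition, $B\in\R^{N\times d}$ is stored, $G=B^\top B$, and $\kappa^{-1}I\preceq G\preceq I$ with $\kappa=16\alpha^2/\beta^2$. We will invert $G$ only to a small fraction of the final number of bits.

\begin{proposition}\label{prop:pre}
For $j\ge1$, a matrix $P$ with $\|I-PG\|\le2^{-j}$ and $\|P\|\le2\kappa$ can be computed with depth $O(j+\ell^2+\log N)$ and size $O(Nd\ell^2(j+d\ell+\log N))$, storage included.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:mv} to $d$ columns in parallel, with $b=1$ and $n=\min\{d,\lceil\bar h\rceil\}$. This computes $G$ to spectral error $2^{-h}$ with depth $O(h+\log N)$ and size $O(Nd\ell^2(d+h+\log N))$. With $N=d$, the same bounds hold for a product of two $d\times d$ matrices of bounded norm.

We use the Newton--Schulz iteration \cite{Sch},
\[
P_0=I,\qquad P_{i+1}=2P_i-P_iGP_i+E_i,
\]
where $E_i$ is the computational error. Then $I-P_{i+1}G=(I-P_iG)^2-E_iG$. Put $q_i=(1-1/\kappa)^{(3/2)^i}$, so that $q_i^2\le\sqrt{q_0}\,q_{i+1}$. If $\|E_i\|\le(1-\sqrt{q_0})q_{i+1}$ at each step, induction gives $\|I-P_iG\|\le q_i$, and hence $\|P_i\|\le2\kappa$.

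Stop at the first $i$ with $q_i\le2^{-j}$, where $(3/2)^i=O(j)$. The condition on $E_i$ holds if $G$ is computed once with $h=O(j)$, and the two products in step $i$ with $h_i=O((3/2)^i)$. Only $O(\ell)$ steps have $(3/2)^i\le d$. Therefore $\sum_i(h_i+\ell)=O(j+\ell^2)$ and $\sum_i(h_i+d)=O(j+d\ell)$. Storage costs $O(Nd)$ per layer, and the bounds follow.
\end{proof}

To reach full accuracy we run a preconditioned Richardson iteration. Its products overlap in time: each starts as soon as the leading digits of its input are known. This scheduling idea comes from on-line arithmetic \cite{TE}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Run the networks of Assumptions \ref{a2} and \ref{a3} in parallel with $\delta=\varepsilon/C$, extending the shallower one by identity nodes. This is a circuit of depth $L_0$ and size at most $M_0$. For large $C$, its outputs $\tilde B,\tilde y$ satisfy $\|\tilde y\|\le2\gamma$, and $\tilde B$ has singular values in $[\beta/2,2\alpha]$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, applied to the Gram matrices, gives $\|\tilde B^\dagger\tilde y-\mathbf c_\mu\|\le\varepsilon/2$.

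Store $B=\tilde B/(2\alpha)$ and $y=\tilde y/(2\gamma)$. It remains to approximate $c=G^{-1}B^\top y$ within $\varepsilon'=\alpha\varepsilon/(2\gamma)$. Note that $\|c\|\le\kappa$.

\medskip\noindent\emph{The exact iteration.} Choose
\[
T=\lceil\ell^4\rceil,\quad S=T\lceil\ell\rceil,\quad n=\min\{d,\lceil\ell^{17}\rceil+1\},\quad b=\max\{1,\lfloor\ell-17\log_2\ell\rfloor\}.
\]
Every fixed power of $\ell$ is $O(d)$. Hence
\begin{equation}\label{eq:par}
\frac2b+\frac Cn\le\frac{2+O(\log(2\ell)/\ell)}{\ell},\qquad
\Big(\frac dn+2^b\Big)\log_2^2n=O(d\ell^{-16}).
\end{equation}
Compute and store $P$ from Proposition \ref{prop:pre} with $j=\lceil(k+C)/T\rceil$. Consider the exact vectors
\[
x_0=0,\qquad r_t=y-Bx_t,\qquad v_t=B^\top r_t,\qquad x_{t+1}=x_t+Pv_t .
\]
They satisfy $c-x_{t+1}=(I-PG)(c-x_t)$, so $\|c-x_T\|\le\varepsilon'/2$. List $x_0,r_0,v_0,x_1,\dots,x_T$ as $w_0,\dots,w_{3T}$. All have norm at most $3\kappa$, and
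\[
w_i=f_i+A_iw_{i-1},\qquad A_i\in\{-B,B^\top,P\},\qquad f_i\in\{y,0,w_{i-3}\}.
\]

\medskip\noindent\emph{The schedule.} Put $K=7\kappa$ and $\tau=(k+CT)/S$. By Proposition \ref{prop:mv}, there is an integer
\[
D\le\Big(\frac2b+\frac Cn\Big)(\tau+\log_2S+4\log_2N)+Cn
\]
such that, for every $r\ge1$, a product with $h=r\tau+\log_2S$ fits into $rD$ layers together with one affine layer before it and one after it.

We construct vectors $w_{i,s}$, for $0\le i\le3T$ and $0\le s\le S$, which are available at most $(i+s)D$ layers after $P$ and satisfy
\begin{equation}\label{eq:stream}
\|w_{i,s}-w_i\|\le K^{i+1}2^{-s\tau}.
\end{equation}
Take $w_{i,0}=0$ and $w_{0,s}=0$. For $i,s\ge1$, let $f_{i,s}$ be $y$, $0$ or $w_{i-3,s}$, according to $f_i$. Define $w_{i,s}$ as the computed value of
\begin{equation}\label{eq:tele}
f_{i,s}+\sum_{u=1}^sA_i(w_{i-1,u}-w_{i-1,u-1}).
\end{equation}
By induction, the $u$-th difference has norm at most $2K^i2^{-(u-1)\tau}$. Divide it by this bound, divide $A_i$ by $2\kappa$, and apply Proposition \ref{prop:mv} with $h=(s-u+1)\tau+\log_2S$. After rescaling, each product has error at most $4\kappa K^i2^{-s\tau}/S$. The exact value of \eqref{eq:tele} is $f_{i,s}+A_iw_{i-1,s}$. Thus
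\[
\|w_{i,s}-w_i\|\le(1+2\kappa+4\kappa)K^i2^{-s\tau},
\]
which proves \eqref{eq:stream}. The $u$-th product can start after $(i-1+u)D$ layers and takes at most $(s-u+1)D$ layers, so $w_{i,s}$ is ready on time.

The output is $w_{3T,S}$. Its distance from $x_T$ is at most $K^{3T+1}2^{-k-CT}\le\varepsilon'/2$.

\medskip\noindent\emph{Depth and size.} Since $S+3T\le(1+3/\ell)S$, \eqref{eq:par} bounds the length of the schedule by
\begin{equation}\label{eq:length}
(S+3T)D\le\big(2+O(\log(2\ell)/\ell)\big)\frac k\ell+O(\ell^{22}+\ell^4\log N).
\end{equation}
Computing $P$ adds $O(k/\ell^4+\ell^2+\log N)$ layers. This proves the depth bound. By Lemma \ref{lem:convert}, the size beyond $8M_0$ has three parts.
\begin{itemize}
\item Computing $P$ costs $O(Nd(k/\ell^2+d\ell^3+\ell^2\log N))$.
\item There are at most $3TS^2=O(\ell^{14})$ products, each with $\bar h+n=O(k+d+\log N)$. By \eqref{eq:par}, they cost $O(Nd(k+d+\log N)/\ell^2)$ in total, including the affine operations in \eqref{eq:tele}.
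\item In each layer of the schedule, storing $B$ and $P$ costs $(N+d)d$ weights. Storing $y$, the $w_{i,s}$ and the finished products costs $O(N\ell^{14})=O(Nd/\ell)$.
\end{itemize}
Multiplying the last contribution by \eqref{eq:length} and adding the others proves part 1.

\medskip\noindent\emph{Part 2.} For $k\ge d^2$ this follows from part 1. For $k<d^2$ we use binary cascade iterative refinement \cite{Kie}. All products come from Proposition \ref{prop:mv} with $b=1$ and $n=2$, so they have depth $O(\bar h)$ and size $O(Nd\bar h)$.

Let $\delta_i=2^{-2^i-1}$. We build circuits $\mathcal S_i$ with $\|v-G\mathcal S_i(v)\|\le\delta_i$ for $\|v\|\le1$, which implies $\|\mathcal S_i(v)\|\le2\kappa$. For $\mathcal S_0$, use $O(1)$ steps of $x\mapsto x+v-B^\top(Bx)$ at constant precision. Given $\mathcal S_i$, put $x=\mathcal S_i(v)$, compute $r$ within $\delta_i^2/2$ of $v-Gx$, and set
\[
\mathcal S_{i+1}(v)=x+\tfrac32\delta_i\,\mathcal S_i\big(2r/(3\delta_i)\big).
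\]
The new residual is at most $2\delta_i^2=\delta_{i+1}$. The sum $H_i$ of the values $\bar h$ used in $\mathcal S_i$ satisfies $H_{i+1}\le2H_i+O(2^i+\log N)$, so $H_i=O(2^i(i+\log N))$. Apply $\mathcal S_i$, with $2^i=O(k)$, to an $O(k)$-bit approximation of $B^\top y/2$, and double the result. As $i=O(\ell)$, we have $H_i=O(k\log N)$, and $O(Nd+di)=O(Nd)$ numbers are stored at any time. This proves part 2.
\end{proof}

\subsection{Lower Bounds for the Parametric Map}\label{sec:lower}

The \emph{pattern} of a list of functions at a point records which of them are positive there. The usual layer-by-layer count (see \cite{STR}) allows a layer with $tm$ neurons to multiply the number of patterns on $\R^m$ by $(Ct)^m$. That would give the constant $1$ in Theorem \ref{thm:lower}. To obtain $2$, we show that two consecutive sparse layers create hardly more patterns than one.

\begin{lemma}\label{lem:patterns}
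Let $t\ge2$, and let $f_1,f_2,\dots$ be at most $tm$ affine functions on $\R^m$. Let $g_i=b_i+\sum_jw_{ij}\sigma(f_j)$, where at most $tm$ of the $w_{ij}$ are non-zero. Then the $f_j$ and $g_i$ together have at most $(Ct\log_2^2t)^m$ patterns.
\end{lemma}

\begin{proof}
Say that $g_i$ \emph{uses} $f_j$ if $w_{ij}\ne0$, and discard the $g_i$ that use nothing. Let $J=\lceil\log_2t\rceil$. The \emph{class} of $g_i$ is the least $s\in\{1,\dots,J\}$ such that $g_i$ uses at most $2^s$ functions, or $J$ if there is no such $s$. Class $s$ has at most $2tm/2^s$ members. Any $m$ functions of classes at most $s$ use at most $2^sm$ of the $f_j$. For $s=J$, this holds because $tm\le2^Jm$.

Choose a witness point for every pattern. Fix a box containing all witnesses, and $\delta>0$ such that every positive value of an $f_j$ or $g_i$ at a witness is at least $\delta$. For a pattern $\pi$, let $g_i^\pi$ be the affine function obtained by replacing each $\sigma(f_j)$ by $f_j$ or $0$, as $\pi$ prescribes. The \emph{constraints} of $\pi$ are the $2m$ inequalities of the box, together with
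\[
f_j\ge\delta\ \text{ or }\ f_j\le0,\qquad g_i^\pi\ge\delta\ \text{ or }\ g_i^\pi\le0,
\]
chosen according to $\pi$. They define a non-empty polytope, all of whose points have pattern $\pi$. The \emph{label} of a constraint names either a facet of the box, or a function and one of the levels $0,\delta$. We encode $\pi$ by labels.

Choose a vertex $z_J$ of the polytope and a system $\mathcal E_J$ of $m$ linearly independent constraints that are equalities there. Let $m_s$ of them come from functions $g_i$ of class $s$, and let $m_0$ be the number of the others. Let $\Gamma_s$ be the set of $f_j$ used by the $g_i$ of class at most $s$ that occur in $\mathcal E_J$.

For $s=J,\dots,1$, suppose that $\mathcal E_s$ consists of $m$ independent equations, and that its solution $z_s$ satisfies the constraints belonging to the box and to $\Gamma_s$. Delete the $m_s$ equations of class $s$. The rest define an affine space of dimension $m_s$. In it, the constraints of the box and of $\Gamma_s$ cut out a polytope containing $z_s$. Choose a vertex $z_{s-1}$ of this polytope, and add $m_s$ of these constraints, as equations, that determine it. This defines $\mathcal E_{s-1}$. The process can continue because $\Gamma_{s-1}\subset\Gamma_s$.

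The labels of $\mathcal E_J$ and the labels added at each step determine $\pi$. Indeed, $\mathcal E_0$ involves no $g_i$, so it determines $z_0$. The point $z_{s-1}$ reveals $\pi$ on $\Gamma_s$. This determines the functions $g_i^\pi$ in $\mathcal E_s$, and hence $z_s$. Finally, $z_J$ reveals all of $\pi$.

There are at most $3tm$ labels not involving a $g_i$, and at most $4tm/2^s$ labels of class $s$. Given the labels of $\mathcal E_J$, those added at step $s$ come from a set of size at most $3\cdot2^sm$. Summing over $m_0+\dots+m_J=m$, the number of patterns is at most
\[
\sum\frac{(3tm)^{m_0}}{m_0!}\prod_{s=1}^J\frac{(12tm^2)^{m_s}}{(m_s!)^2}
\le(12t)^m\Big(\sum\prod_{s=0}^J\frac{m^{m_s}}{m_s!}\Big)^2
\le\big(12e^2t(J+1)^2\big)^m .
\]
Here we used $m^{m_0}\ge m_0!$, the multinomial theorem and $m^m\le e^mm!$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $q\ge2$ and $0<\vartheta<1$. A convex set occupying at least a fraction $2^{-qh}$ of the cube $[-a,a]^q$ contains a Euclidean ball of dimension at least $(1-\vartheta)q$ and radius $a(2^{-h}q^{-2})^{1/\vartheta}$.
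\end{lemma}

\begin{proof}
By John's theorem \cite{John}, the set contains an open ellipsoid whose closure, dilated by $q$ about its centre, contains the set. Its semi-axes $r_i$ therefore satisfy $\prod_i2qr_i\ge2^{-qh}(2a)^q$. The numbers $r_i/(a\sqrt q)$ are at most $1$, and their product is at least $(2^{-h}q^{-2})^q$. So at most $\vartheta q$ of them are smaller than $(2^{-h}q^{-2})^{1/\vartheta}$. Take the ball in the span of the other axes.
\end{proof}

We now define the family. Put $m=N-d$, $p=md$ and $a=a_0N^{-2}$, where $a_0=a_0(\alpha,\beta)>0$ is small. The parameter is a matrix $Z\in\mathcal D=[-a,a]^{m\times d}$, and
\[
B_Z=\beta\begin{pmatrix}I_d\\Z\end{pmatrix},\qquad \mathbf y_Z=\gamma\begin{pmatrix}e_1\\0\end{pmatrix}.
\]
Since $\|Z\|_F\le a_0/N$, Assumption \ref{a1} holds. One affine layer with $Nd+1$ parameters produces the data exactly. The parametric map is $\gamma/\beta$ times
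\[
c(Z)=G^{-1}e_1,\qquad G=I+Z^\top Z .
\]
Rescaling the output changes $k$ by $O(1)$, so we may work with $c$. Differentiating $Gc=e_1$ in directions $E,F\in\R^{m\times d}$ gives $G\,\partial_Ec=-(E^\top Z+Z^\top E)c$ and
\begin{equation}\label{eq:hess}
G\,\partial_E\partial_Fc=-(E^\top F+F^\top E)c-(E^\top Z+Z^\top E)\partial_Fc-(F^\top Z+Z^\top F)\partial_Ec .
\end{equation}
In particular, if $\|E\|_F=\|F\|_F=1$, then
\begin{equation}\label{eq:hess0}
\partial_E\partial_Fc=-(E^\top F+F^\top E)e_1+O(\|Z\|^2),
\end{equation}
with an absolute constant.

\begin{lemma}\label{lem:markov}
Let $f=w^\top c-f_0$, with $w\in\R^d$ and $f_0\in\R$. Suppose that the rectangle $\{Z+sE+tF:|s|\le\rho,\ |t|\le\rho'\}$ lies in $\mathcal D$, and that $|f|\le\delta$ on it. The case $F=0$ is allowed. Then, at $Z$,
\[
|\partial_Ef|\le Cd^2\delta/\rho,\qquad|\partial_E^2f|\le Cd^4\delta/\rho^2,\qquad|\partial_E\partial_Ff|\le Cd^4\delta/(\rho\rho').
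\]
\end{lemma}

\begin{proof}
By Cramer's rule, $\det G$ and $f\det G$ are polynomials of degree at most $2d$ in $(s,t)$. Also $1\le\det G\le2$ on $\mathcal D$. Markov's inequality states that $\|u'\|_\infty\le(\deg u)^2\|u\|_\infty/\rho$ for a polynomial $u$ on $[-\rho,\rho]$. Apply it to both polynomials and use the quotient rule.
\end{proof}

The proof below starts from a familiar fact, also used in minimal width results \cite{HS}: a narrow layer makes the output constant along certain directions. We show that this is compatible with accuracy $\varepsilon$ only if the earlier layers have already created almost $\varepsilon^{-m}$ patterns on an $m$-dimensional slice.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\theta=\ell^{-1/3}$ and $M=M(\Phi)$. We may assume $M\le8pk/\ell$, since otherwise there is nothing to prove. Suppose first that $d$ is large, so that $\theta\le1/10$ and $\theta d\ge1$. We will use repeatedly that $M/p$, $\ell$ and $\log N$ are all $O(\theta^3k)$.

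Let $i_*$ be the first index for which $W_{i_*}$ has at most $(1-5\theta)p$ non-zero rows. It exists because the last matrix has only $d$ rows. Partition $\mathcal D$ into \emph{cells} according to the pattern of the pre-activations in layers $1,\dots,i_*-1$. The cells are convex, and there are at most $2^M$ of them. A \emph{slice} of $\mathcal D$ is obtained by fixing all columns except the first. Let $\mathcal R$ be the largest number of cells that meet one slice.

\medskip\noindent\emph{Step 1: a thick cell.} The cells of relative volume at least $2^{-M-1}$ cover at least half of $\mathcal D$, hence at least half of some slice. So one of them, $\mathcal C$, occupies at least a fraction $1/(2\mathcal R)$ of that slice. Apply Lemma \ref{lem:ball} to $\mathcal C$ with $\vartheta=\theta^2$, and to its intersection with the slice with $\vartheta=1-\theta$. By convexity, $\mathcal C$ contains the Minkowski average of the two balls. We obtain a point $Z$, a subspace $\mathcal F\subset\R^{m\times d}$ of codimension at most $\theta^2p$, and a subspace $\mathcal U\subset\R^m$ of dimension at least $\theta m$, such that
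\begin{equation}\label{eq:thick}
Z+E+ze_1^\top\in\mathcal C\quad\text{for }E\in\mathcal F,\ \|E\|_F\le2\rho,\ z\in\mathcal U,\ \|z\|\le\rho'.
\end{equation}
The radii are less than $1$ and satisfy
\begin{equation}\label{eq:radii}
\log_2\frac1\rho\le\theta^{-2}\Big(\frac Mp+C\log_2N\Big)\le C\theta k,\qquad
\log_2\frac1{\rho'}\le\frac{\log_2\mathcal R}{(1-\theta)m}+C\log_2N .
\end{equation}

\medskip\noindent\emph{Step 2: many components of $c$ are nearly zero.} On $\mathcal C$, the pre-activation of layer $i_*$ is affine, with a linear part of rank at most $(1-5\theta)p$. Let $\mathcal K$ be the intersection of its kernel with $\mathcal F$. Then $\dim\mathcal K\ge4\theta p$. Within $\mathcal C$, the output of $\Phi$ is constant along $\mathcal K$.

Let $Y$ be any point as in \eqref{eq:thick} with $\|E\|_F\le\rho$, and let $(E_j)$ be an orthonormal basis of $\mathcal K$. On the segment $Y+[-\rho,\rho]E_j$, the map $c$ is within $\varepsilon$ of a constant. Lemma \ref{lem:markov} and \eqref{eq:hess}, with both directions equal to $E_j$, give
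\[
\|E_j^\top E_j\,c(Y)\|\le Cd^4\varepsilon/\rho^2 .
\]
Put $\Sigma=\sum_jE_j^\top E_j$. The same sum over an orthonormal basis of $\R^{m\times d}$ equals $mI$, so $0\preceq\Sigma\preceq mI$. Also $\operatorname{tr}\Sigma\ge4\theta md$. Hence at least $3\theta d$ eigenvalues of $\Sigma$ are at least $\theta m\ge1$. Let $\mathcal W$ be the span of the corresponding eigenvectors, and $\Pi$ the orthogonal projection onto it. For all such $Y$,
\begin{equation}\label{eq:small}
\|\Pi c(Y)\|\le\|\Sigma c(Y)\|\le Cpd^4\varepsilon/\rho^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the radius $\rho'$ is tiny.} The matrices with columns in $\mathcal U$ and rows in $\mathcal W\cap e_1^\perp$ form a space of dimension at least $\theta m(3\theta d-1)>\theta^2p$. This space therefore contains some $E\in\mathcal F$ with $\|E\|_F=1$. Let $z\in\mathcal U$ be a leading unit left singular vector of $E$, and put $F=ze_1^\top$. Then $Ee_1=0$, $E^\top z\in\mathcal W$ and $\|E^\top z\|\ge d^{-1/2}$. By \eqref{eq:hess0}, for small $a_0$,
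\[
\|\Pi\,\partial_E\partial_Fc(Z)\|\ge\tfrac12d^{-1/2}.
\]
On the other hand, \eqref{eq:small} and Lemma \ref{lem:markov} bound the same quantity by $Cpd^8\varepsilon/(\rho^3\rho')$. So $\rho'\le Cpd^9\varepsilon/\rho^3$, and \eqref{eq:radii} yields
\begin{equation}\label{eq:many}
\frac{\log_2\mathcal R}{m}\ge(1-C\theta)k .
\end{equation}

\medskip\noindent\emph{Step 4: counting layers.} Group layers $1,\dots,i_*-1$ into at most $i_*/2$ consecutive pairs, the last possibly a single layer. Suppose that the $r$-th group has $t_rm$ non-zero weights. Then $t_r\ge d/2\ge2$ and $\sum_rt_r\le M/m$. Within a slice, once the pattern of the earlier groups is fixed, the first pre-activations of the next group are affine. Neurons with zero rows are constant and can be absorbed into biases. Applying Lemma \ref{lem:patterns} to each group gives
\[
\frac{\log_2\mathcal R}{m}\le\sum_r\psi(t_r),\qquad\psi(t)=\log_2(Ct\log_2^2t).
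\]
The function $\psi$ is increasing, and $\psi'(t)\le C/d$ for $t\ge d$. Thus $\psi(t)\le\psi(d)+Ct/d$, and
\[
\frac{\log_2\mathcal R}{m}\le\frac{i_*}2(\ell+C\log_2\ell)+\frac{CM}p\le(1+C\theta)\frac{i_*\ell}2+C\theta k .
\]
Together with \eqref{eq:many}, this gives $L(\Phi)\ge i_*\ge(2-C\theta)k/\ell$. Each layer before $i_*$ has more than $(1-5\theta)p$ non-zero weights. Hence $M\ge(2-C\theta)pk/\ell$. Both assertions follow for $d$ larger than a constant.

\medskip\noindent\emph{Bounded $d$.} After enlarging $C$, only the bound $M\ge pk/(C\ell)$ remains to be shown. On the slice $Z=ze_1^\top$ we have $c_1=1/(1+\|z\|^2)$, whose Hessian is at most $-I$ there. A second difference shows that every convex subset of this slice on which $R(\Phi)$ is affine has diameter $O(\sqrt\varepsilon)$. At most $2^M$ such sets cover the slice. So $M\ge m(k/2-C\log_2N)\ge mk/4$, which suffices.
\end{proof}

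\begin{remark}
The last argument explains why the construction of \cite{LLSZ} cannot reach the optimal size. It forms $B_Z^\top B_Z$ to accuracy $O(\varepsilon)$. The trace of this matrix, $\beta^2(d+\|Z\|_F^2)$, is strongly convex in all $p$ variables. That step alone therefore needs at least $p(k/2-C\log_2N)$ parameters, a factor of order $\log d$ more than the whole least-squares solve at high accuracy.
\end{remark}

\section{Conclusions}\label{sec:end}

Under the assumptions of \cite{LLSZ}, the optimal worst-case size of a ReLU network for the reduced collocation map is asymptotic to $2Nd\log_d(1/\varepsilon)$ in the regime of Corollary \ref{cor}. The optimal depth at that size is asymptotic to $2\log_d(1/\varepsilon)$.

The results have three limitations. First, the bounds match only when $\log(1/\varepsilon)$ is large compared with $(d+\log N)\log^5d$. For smaller $k\ge C\ell\log_2N$, part 2 of Theorem \ref{thm:upper} leaves a gap of $O(\log d\log N)$. Second, the lower bound uses a family with many parameters, and it relies on the absence of skip connections in Definition \ref{def:net}. Particular PDEs and other architectures may admit smaller networks. Third, like \cite[Theorem 1]{LLSZ}, our theorems count weights without bounding their magnitude, and the weights in Lemma \ref{lem:mass} are very large. We do not know whether the same asymptotic size can be attained with bounded weights.

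\end{document}
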